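# The Kuhn-Tucker Set of a Stably Pseudoconcave Vector Function on a Convex Body Is a Ball

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $m$ criteria of class $\mathcal C^2$, ordered by a closed convex pointed cone with nonempty interior, be maximized over a convex body. Suppose that the vector function is pseudoconcave in the sense of Cambini and Martein, and remains so under small $\mathcal C^2$ perturbations. We prove that its Kuhn-Tucker pairs (point, normalized multiplier) form a set homeomorphic to the closed ball of dimension $m-1$. When the multipliers are unique, the efficient set and the efficient frontier are balls too. The components need not be quasiconcave, and no smoothness is required of the cone or of the body. The result rests on a pointwise condition of bordered Hessian type. We show that this condition is necessary and sufficient for the ball property to hold on all compact convex subsets and to survive small perturbations.

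**Keywords** Vector Optimization, Generalized Concavity, Efficient Set, Kuhn-Tucker Conditions.

**AMS 2020 Math. Subj. Class.** 90C29, 90C26, 90C31, 26B25

**JEL Class.** C61, C62

## 1 Introduction

A scalar function satisfying the bordered Hessian condition has exactly one Kuhn-Tucker point on every compact convex set. With $m$ criteria, the natural counterpart of a single point is a ball of dimension $m-1$.

Smale [20] stated that the Pareto set of a classical exchange economy is a simplex; see also [13]. Hamada, Hayano, Ichiki, Kabata and Teramoto [8] proved this for unconstrained problems with strongly concave components, under a rank condition. For such problems the Kuhn-Tucker pairs form a graph over the simplex of weights [18]. Contractibility results are available for strictly quasiconcave components [3]. Without concavity there are local manifold and stratification theorems under regularity assumptions [7,10,13], but they do not determine the global shape.

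The pseudoconcave vector functions introduced in [4] and studied by Cambini and Martein [5] lie outside the scope of these global results, since their definition involves only pairs of points with comparable values. In [5] they are shown to retain the optimality properties of the scalar case, and a characterization of bordered Hessian type is suggested as a further step.

Here we determine the topology of the solution set for the stable members of this class, that is, for its $\mathcal C^2$ interior. These functions satisfy a pointwise condition (S) of bordered Hessian type. Under (S), the Kuhn-Tucker pairs over any nonempty compact convex set form a closed ball of dimension $m-1$ (Theorem 8). The same holds for every $\mathcal C^2$ pseudoconcave function without critical points when the feasible set is strongly convex. If (S) fails on a convex body, an arbitrarily small perturbation disconnects the Kuhn-Tucker set over some segment (Theorem 9).

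The ball cannot in general be parametrized by the weights, since a single weight may belong to several isolated solutions (Example 2). Nor does the theorem follow from the efficiency of all Kuhn-Tucker points: that property allows an efficient set which is a contractible manifold but not a ball (Theorem 11).

We prove the theorem by deforming the problem into a concave one and showing that the topology never changes. The main difficulty is that the cone and the feasible set may both have corners. We remove the corners of the cone in stages, using the derivative relaxations of the orthant known from hyperbolic programming [16].

## 2 Definitions and preliminary results

The following assumptions and notation are used throughout:

i) $f:A\to\mathbb R^m$ is of class $\mathcal C^2$ on an open convex set $A\subseteq\mathbb R^n$; $J_f$ is its Jacobian and $H_\alpha$ is the Hessian of $\alpha^Tf$;

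ii) $X\subset A$ is nonempty, compact and convex, with normal cone $N_X(x)=\{\nu:\nu^T(y-x)\le0\ \forall y\in X\}$; it is a *convex body* if it has interior points;

iii) $C\subset\mathbb R^m$ is a closed convex pointed cone, $C^+$ is its positive polar, and $e\in\mathrm{Int}(C)$ is a unit vector;

iv) $P$ is the orthogonal projection onto $W=e^\perp$, and $\Lambda=\{\alpha\in C^+:\alpha^Te=1\}$.

The set $\Lambda$ is compact, convex and of dimension $m-1$. A vector $y$ lies in $\mathrm{Int}(C)$ exactly when $\alpha^Ty>0$ for all $\alpha\in\Lambda$. By a *$k$-ball* we mean a space homeomorphic to the closed unit ball of $\mathbb R^k$.

**Definition 1.** The *Kuhn-Tucker set* of $f$ over $X$ is
$$K(f,X)=\{(x,\alpha)\in X\times\Lambda:\ J_f(x)^T\alpha\in N_X(x)\}.$$
If $(x,\alpha)\in K(f,X)$, then $x$ is a *Kuhn-Tucker point* and $\alpha$ is a *multiplier* of $x$. A point $x$ is *critical* if $J_f(x)^T\alpha=0$ for some $\alpha\in\Lambda$.

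We need three results which do not involve $f$. The first is a special case of Siebenmann's theorem [19, Corollary 6.14]; see [11, Theorem 4.4].

**Theorem 1.** *Let $\mathcal T$ be a metric space and $t:\mathcal T\to\mathbb R$ a proper continuous map. Suppose that every point has a product neighbourhood: an open neighbourhood homeomorphic to $V\times I$, where $V$ is a topological $k$-manifold with possibly empty boundary, $I$ is an open interval, and $t$ corresponds to the projection onto $I$. Then $t$ is a locally trivial bundle. In particular, all its fibres are homeomorphic.*

The second result concerns the functions which define the derivative relaxations of the orthant [16]. It is classical, and we include a proof. For $y\in\mathbb R^N$ let $p_y(s)=\prod_i(s-y_i)$. For $0\le j\le N-1$ let $r_j(y)$ be the smallest root of the derivative $p_y^{(j)}$. Thus $r_0$ is the minimum of the coordinates and $r_{N-1}$ is their mean.

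Let $Z_j$ be the closed set of vectors whose minimum is attained by at least $j+2$ coordinates, and let $\Delta$ be the unit simplex of $\mathbb R^N$.

**Theorem 2.** *The function $r_j$ is 1-Lipschitz for the maximum norm. Outside $Z_j$ it is smooth and $\nabla r_j\in\Delta$. For $j\le N-2$ we have $r_j=r_{j+1}$ on $Z_j$.*

*Proof.* By Rolle's theorem all roots of $p_y^{(j)}$ are real and not smaller than $\min_i y_i$. This gives the continuity of $r_j$ and the last assertion.

If a nonconstant polynomial $q$ has only real roots, then $(q'/q)'<0$ wherever $q\ne0$. Hence
$$(q')^2-qq''\ge0,\quad\text{with strict inequality where } q\neq0. \tag{1}$$
So, if the smallest root of $q'$ is multiple, it is a root of $q$. By Rolle's theorem it is then the smallest root of $q$. Repeating this argument, $r_j(y)$ can be a multiple root of $p_y^{(j)}$ only if $y\in Z_j$. Therefore $r_j$ is smooth outside $Z_j$.

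Its partial derivatives sum to 1, because adding a constant to all coordinates adds that constant to $r_j$. They are clearly nonnegative if $j=0$. For $j\ge1$ let $q$ be the derivative of order $j-1$ of $p_y(s)/(s-y_i)$, so that $p_y^{(j)}=(s-y_i)q'+jq$. At $s=r_j(y)$ we obtain $\partial_ir_j=q'/p_y^{(j+1)}$, and by (1)
$$q'\,p_y^{(j+1)}=(j+1)(q')^2-jqq''\ge0 .$$
Thus $\nabla r_j\in\Delta$. The Lipschitz bound follows, since $Z_j$ lies in finitely many hyperplanes. ∎

The third result turns a minimum of Lipschitz functions into a coordinate, although no common direction of increase is assumed. For $z=(v,t)\in W\times\mathbb R$ and $w\in W$ we write $z+w=(v+w,t)$.

**Theorem 3.** *Let $O\subset W\times\mathbb R$ be an open ball centred at $z_0$, let $a:O\to\mathbb R^m$ be Lipschitz, and let $\Gamma\subset\mathbb R^m$ be nonempty, compact and convex. Suppose that, for some $\mu>0$,*
$$c^T[a(z+\tau Pc)-a(z)]\ge\mu\tau \tag{2}$$
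*whenever $c\in\Gamma$, $\tau>0$ and $z,\,z+\tau Pc\in O$. Put $\phi(z)=\min_{c\in\Gamma}c^Ta(z)$. Then there is a homeomorphism of the form $z\mapsto(\phi(z),u(z),t)$ from a neighbourhood of $z_0$ onto an open subset of $\mathbb R\times\mathbb R^{m-2}\times\mathbb R$.*

*Proof.* Let $L$ be a Lipschitz constant of $a$, let $R=\max_{c\in\Gamma}|c|$, and fix an integer $l\ge16LR^2/\mu$.

*Step 1: reduction to finitely many functions.* Write $\Gamma$ as a finite union of nonempty compact sets $\Gamma_i$ of diameter at most $\mu/(4LR)$. Choose $c_i\in\Gamma_i$ and put $\phi_i=\min_{c\in\Gamma_i}c^Ta$. Keep only the indices with $\phi_i(z_0)=\phi(z_0)$, say $1,\dots,N$. After shrinking $O$ we have $\phi=r_0\circ\Phi$, where $\Phi=(\phi_1,\dots,\phi_N)$.

Each $\phi_i$ is $LR$-Lipschitz, and $\phi_i-c_i^Ta$ is $\mu/(4R)$-Lipschitz. For $w\in\Delta$ put $\xi(w)=P\sum_iw_ic_i$, so that $|\xi(w)|\le R$. Applying (2) to $c=\sum_iw_ic_i$, we find for all $w'\in\Delta$ with $\|w'-w\|_1\le2/l$ that
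$$\sum_iw_i'\,[\phi_i(z+\tau\xi(w))-\phi_i(z)]\ge\Big(\mu-\frac\mu4-\frac\mu8\Big)\tau\ge\frac\mu2\,\tau . \tag{3}$$

*Step 2: from $r_j$ to $r_{j+1}$.* Call two functions $\psi,\psi'$ *equivalent* if $\psi'\circ h=\psi$ near $z_0$, where $h$ is a homeomorphism between neighbourhoods of $z_0$ which fixes $z_0$ and preserves $t$. We show that $r_j\circ\Phi$ and $r_{j+1}\circ\Phi$ are equivalent for $j\le N-2$.

It suffices to treat $\psi=G\circ\Phi$ and $\psi'=G'\circ\Phi$, where $G$ and $G'$ are consecutive terms of
$$r_j+\frac il\,(r_{j+1}-r_j),\qquad i=0,\dots,l .$$
The set $\Sigma=\Phi^{-1}(Z_j)$ is closed in $O$ and contains $z_0$. By Theorem 2,
$$|\psi(z)-\psi'(z)|\le\frac{2LR}{l}\,\mathrm{dist}(z,\Sigma)\le\frac\mu2\cdot\frac{\mathrm{dist}(z,\Sigma)}{4R}. \tag{4}$$

Since $Z_{j+1}\subseteq Z_j$, both $G$ and $G'$ are smooth outside $Z_j$. Their gradients there lie in $\Delta$ and differ by at most $2/l$ in the norm $\|\cdot\|_1$. On $O\setminus\Sigma$ consider the locally Lipschitz differential equation
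$$\dot z=\xi\big(\nabla G(\Phi(z))\big).$$
Its trajectories preserve $t$ and have speed at most $R$. Since $\Phi$ is Lipschitz, (3) shows that the lower right Dini derivatives of $\psi$ and $\psi'$ along them are at least $\mu/2$. So both functions increase at rate at least $\mu/2$.

Let $z\notin\Sigma$ be close to $z_0$. Its trajectory is defined at least for times $|\tau|\le\mathrm{dist}(z,\Sigma)/(4R)$. By (4), its maximal trajectory contains exactly one point $h(z)$ with $\psi'(h(z))=\psi(z)$, and
$$|h(z)-z|\le\tfrac14\,\mathrm{dist}(z,\Sigma).$$
The map $h$ is continuous outside $\Sigma$, by continuity of the flow and strict monotonicity of $\psi'$. By the last inequality it extends continuously to $\Sigma$ as the identity.

Exchanging $\psi$ and $\psi'$, with the same differential equation, gives a continuous map which is inverse to $h$ near $z_0$. This proves the equivalence.

*Step 3: the chart.* It follows that $\phi$ is equivalent to $\bar\phi=\frac1N\sum_i\phi_i$. By (3), $\bar\phi$ increases strictly along the constant vector $\bar\xi=\xi(1/N,\dots,1/N)$. Let $\bar u:W\to\mathbb R^{m-2}$ be linear with kernel $\mathbb R\bar\xi$. The map $(\bar\phi,\bar u,t)$ is continuous and injective on $O$, so it is a homeomorphism onto an open set by invariance of domain. Composing it with the equivalence completes the proof. ∎

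## 3 Pseudoconcavity and Stability

We recall the class studied in [4,5].

**Definition 2.** Let $C^*$ be a cone with $\mathrm{Int}(C)\subseteq C^*\subseteq C$. The function $f$ is *$(C^*,\mathrm{Int}(C))$-pseudoconcave* on a convex set $Y\subseteq A$ if, for all distinct $x,y\in Y$,
$$f(y)\in f(x)+C^*\ \Longrightarrow\ J_f(x)(y-x)\in\mathrm{Int}(C).$$
The word *pseudoconcave* alone refers to the largest of these classes, given by $C^*=\mathrm{Int}(C)$.

A function $g\in\mathcal C^2(A,\mathbb R^m)$ is *close to $f$* if $g-f$ and its derivatives up to order two are uniformly small on $X$.

**Definition 3.** The function $f$ is *stably pseudoconcave* on $X$ if every $g$ sufficiently close to $f$ is pseudoconcave on $X$.

The scalar bordered Hessian condition asks the Hessian to be negative definite on the directions orthogonal to the gradient [2]. Our vector version concerns the directions which $J_f$ maps into the boundary $\mathrm{Fr}(C)$. These are the directions singled out in [5, Theorems 9 and 13].

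**Definition 4.** The function $f$ satisfies *condition (S)* on $X$ if, for all $x\in X$, $\alpha\in\Lambda$ and $d\ne0$,
$$J_f(x)d\in C,\quad\alpha^TJ_f(x)d=0\quad\Longrightarrow\quad d^TH_\alpha(x)d<0. \tag{S}$$

If (S) holds, there is $\eta>0$ such that, for $x\in X$, $\alpha\in\Lambda$ and every matrix $M$ with $\|M-J_f(x)\|\le\eta$,
$$Md\in C,\quad\alpha^TMd=0\quad\Longrightarrow\quad d^TH_\alpha(x)d\le-\eta|d|^2. \tag{5}$$
Indeed, counterexamples with $|d|=1$ and $\eta\to0$ would accumulate at a counterexample to (S). In particular, (S) passes to all functions sufficiently close to $f$.

At noncritical points, pseudoconcavity already gives the weak form of (S).

**Theorem 4.** *Let $f$ be pseudoconcave on a convex set $Y\subseteq A$.*

*i) If $\tau>0$, $y,\,y-\tau d\in Y$ and $J_f(y)d\in\mathrm{Int}(C)$, then $J_f(y-\tau d)d\in\mathrm{Int}(C)$.*

*ii) If $Y=A$, $x$ is not critical, $\alpha\in\Lambda$, $J_f(x)d\in C$ and $\alpha^TJ_f(x)d=0$, then $d^TH_\alpha(x)d\le0$.*

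*Proof.* i) Otherwise let $s\in(0,\tau]$ be the least number with $J_f(y-sd)d\notin\mathrm{Int}(C)$. Integration along the segment gives $f(y)-f(y-sd)\in\mathrm{Int}(C)$. Pseudoconcavity then gives $sJ_f(y-sd)d\in\mathrm{Int}(C)$, a contradiction.

ii) By separation there is $d_0$ with $J_f(x)d_0\in\mathrm{Int}(C)$. Apply i) to $d+\varepsilon d_0$ and let $\varepsilon\downarrow0$. For small $\tau>0$ we obtain
$$\alpha^TJ_f(x-\tau d)d\ge0=\alpha^TJ_f(x)d .$$
It remains to differentiate at $\tau=0$. ∎

Where (S) fails, property i) can be destroyed by a small perturbation.

**Theorem 5.** *Let $X$ be a convex body on which (S) fails. Then there are functions $g$ arbitrarily close to $f$ such that, for some $y\in\mathrm{Int}(X)$, $d\neq0$ and $\tau>0$ with $y-\tau d\in X$,*
$$J_g(y)d\in\mathrm{Int}(C),\qquad J_g(y-\tau d)d\notin C .$$

*Proof.* Let $(x,\alpha,d)$ violate (S), with $|d|=1$, and let $\varepsilon>0$. Choose $y\in\mathrm{Int}(X)$ so close to $x$ that $d^TH_\alpha(y)d>-\varepsilon$ and the vector $u=(J_f(x)-J_f(y))d$ satisfies $|u|<\varepsilon$. Put
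$$g_0(z)=f(z)+(d^Tz)u+\varepsilon|z-y|^2e .$$
Then $J_{g_0}(y)d=J_f(x)d\in C$. At $y$, the function $\alpha^Tg_0$ has zero first derivative and positive second derivative along $d$. Hence $\alpha^TJ_{g_0}(y-\tau d)d<0$ for a small $\tau>0$. Fix such a $\tau$ and take $g(z)=g_0(z)+\varepsilon'(d^Tz)e$, with $\varepsilon'>0$ small enough. ∎

We can now identify the stable functions.

**Theorem 6.** *The function $f$ is stably pseudoconcave on a convex body $X$ if and only if it is $(C,\mathrm{Int}(C))$-pseudoconcave on $X$ and satisfies (S) on $X$.*

*Proof.* ⇒) Condition (S) follows from Theorems 4 i) and 5. Let $x\ne y$ and $f(y)\in f(x)+C$. For small $\varepsilon>0$ the function $g(z)=f(z)+\varepsilon|z-x|^2e$ is pseudoconcave, and $g(y)\in g(x)+\mathrm{Int}(C)$. Hence $J_f(x)(y-x)=J_g(x)(y-x)\in\mathrm{Int}(C)$.

⇐) Otherwise there are $g_k\to f$, distinct $x_k,y_k\in X$ and $\alpha_k\in\Lambda$ with
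$$g_k(y_k)-g_k(x_k)\in C,\qquad\alpha_k^TJ_{g_k}(x_k)(y_k-x_k)\le0 .$$
We may assume that $x_k\to x$, $y_k\to y$, $\alpha_k\to\alpha$ and $(y_k-x_k)/|y_k-x_k|\to d$. If $x\ne y$, the limit contradicts $(C,\mathrm{Int}(C))$-pseudoconcavity.

If $x=y$, then $J_f(x)d\in C$ and $\alpha^TJ_f(x)d\le0$, so $\alpha^TJ_f(x)d=0$. The second order remainder in the Taylor expansion of $\alpha_k^Tg_k$ from $x_k$ to $y_k$ is nonnegative. Hence $d^TH_\alpha(x)d\ge0$, contradicting (S). ∎

The stable class therefore contains every $f$ for which $H_\alpha$ is negative definite on $X$ for all $\alpha\in\Lambda$. For $C=\mathbb R^m_+$ it also contains every $f$ whose components satisfy the scalar bordered Hessian condition. Example 2 below belongs to neither family.

## 4 Local Structure of the Kuhn-Tucker Set

We now let the problem depend on a real parameter. Let $F(x,t)$ be an $m\times n$ matrix of class $\mathcal C^1$ on $A\times\mathbb R$. For $q=(x,\alpha,t)$ put $\nu(q)=F(x,t)^T\alpha$, and define
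$$\mathcal M=\{q\in X\times(e+W)\times\mathbb R:\ \nu(q)\in N_X(x)\},\qquad\mathcal T=\{q\in\mathcal M:\ \alpha\in\Lambda\}.$$

In the strongly concave case $\alpha$ and $t$ are coordinates on $\mathcal T$. We replace $\alpha$ by a shifted multiplier, in the manner of the augmented Lagrangian [9]. Step 1 below is a variant of the Finsler-Debreu lemma [6], and Step 3 is a form of strong regularity [17].

**Theorem 7.** *Let $q_0=(x_0,\alpha_0,t_0)\in\mathcal T$, $J=F(x_0,t_0)$ and $p=J^T\alpha_0$. Suppose that for some $\lambda\ge0$, with $Q=D_x\nu(q_0)-\lambda I$, the following hold:*

*i) $\nu^T(y-x)\le-\lambda|y-x|^2$ for all $x,y\in X$ and all $\nu\in N_X(x)$ in a fixed neighbourhood of $p$;*

*ii) $d^TQd<0$ whenever $d\ne0$, $Jd\in C$ and $p^Td=0$.*

*Then $q_0$ has a product neighbourhood $V\times I$ in $\mathcal T$ with $\dim V=m-1$. It corresponds to a boundary point of $V$ exactly when $\alpha_0\in\mathrm{Fr}(C^+)$.*

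Condition i) is automatic when $\lambda=0$.

*Proof.* *Step 1: choice of constants.* There are $\kappa,\delta>0$ such that
$$\kappa|P(c-Jd)|^2>d^TQd \tag{6}$$
whenever $c\in C$, $\alpha_0^Tc\le\delta|c|$, $p^Td=0$ and $(c,d)\ne0$.

Otherwise take counterexamples of unit length with $\kappa\to\infty$ and $\delta\to0$. A limit point $(c,d)\neq0$ satisfies
$$c\in C,\quad\alpha_0^Tc=p^Td=0,\quad P(c-Jd)=0,\quad d^TQd\ge0 .$$
The vector $c-Jd$ is a multiple of $e$ and is orthogonal to $\alpha_0$, so $c=Jd$. By ii) we get $d=0$, and hence $c=0$, a contradiction.

*Step 2: limits of secants.* Let $q_k,q_k'\to q_0$ in $X\times(e+W)\times\mathbb R$ satisfy
$$\nu(q_k)^T(x_k'-x_k)\le-\lambda|x_k'-x_k|^2,\qquad\nu(q_k')^T(x_k'-x_k)\ge0. \tag{7}$$
This holds for large $k$ if both sequences lie in $\mathcal M$. Suppose that $(q_k'-q_k)/\tau_k\to(d,b,0)$ for some numbers $\tau_k>0$. Suppose also that
$$b+\kappa PJd=Pc,\qquad\text{where } c\in C,\ \alpha_0^Tc\le\delta|c| .$$
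We claim that
$$c^Tb>0\ \text{ if } c\ne0,\qquad(d,b)=0\ \text{ if } c=0. \tag{8}$$

Dividing (7) by $\tau_k$ gives $p^Td=0$. Subtracting the two inequalities and dividing by $\tau_k^2$ gives $d^TQd+b^TJd\ge0$, because $\nu$ is of class $\mathcal C^1$. Since $b\in W$,
$$c^Tb=|b|^2+\kappa\,b^TJd\ge|b|^2-\kappa\,d^TQd .$$
With $d'=\kappa d$ this reads
$$\kappa\,c^Tb\ge\kappa|P(c-Jd')|^2-d'^TQd' .$$
By (6) the right side is positive unless $(c,d)=0$, and (8) follows.

*Step 3: coordinates on $\mathcal M$.* Define
$$\pi(x,\alpha,t)=\big(\alpha-\alpha_0+\kappa PJ(x-x_0),\ t\big)\in W\times\mathbb R,\qquad z_0=(0,t_0).$$
There is a constant $L$ with $|q'-q|\le L|\pi(q')-\pi(q)|$ for all $q,q'\in\mathcal M$ near $q_0$. Otherwise Step 2, with $\tau_k=|q_k'-q_k|$, would produce a unit vector $(d,b,0)$ with $b+\kappa PJd=0$, contrary to (8).

We next show that every $z=(v,t)$ near $z_0$ is the image of a point of $\mathcal M$ near $q_0$. Put $X_\rho=\{x\in X:|x-x_0|\le\rho\}$ and
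$$q_z(x)=\big(x,\ \alpha_0+v-\kappa PJ(x-x_0),\ t\big).$$
Let $\Pi$ be the nearest point projection onto $X_\rho$. Brouwer's theorem, applied to $x\mapsto\Pi(x+\nu(q_z(x)))$, gives a solution $x\in X_\rho$ of
$$\nu(q_z(x))\in N_{X_\rho}(x). \tag{9}$$

If $z=z_0$ and $x$ solves (9), then the pair $q_0,\,q_{z_0}(x)$ satisfies (7), and both points have the same image under $\pi$. By Step 2 with $c=0$, the only such solution is $x=x_0$, provided $\rho$ is small enough.

Fix such a $\rho$. By compactness, the solutions of (9) tend to $x_0$ as $z\to z_0$. When $|x-x_0|<\rho$ we have $N_{X_\rho}(x)=N_X(x)$, so that $q_z(x)\in\mathcal M$.

Thus $\pi$ maps an open neighbourhood of $q_0$ in $\mathcal M$ homeomorphically onto an open ball $O$ centred at $z_0$, with Lipschitz inverse. Let $a(z)$ be the $\alpha$-component of this inverse. If $\alpha_0\in\mathrm{Int}(C^+)$, then $\mathcal T$ and $\mathcal M$ agree near $q_0$, and the theorem is proved.

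*Step 4: boundary multipliers.* Let $\alpha_0\in\mathrm{Fr}(C^+)$. Choose a unit vector $\beta\in\mathrm{Int}(C^+)$ and put
$$\Gamma=\{c\in C:\ \beta^Tc=1,\ \alpha_0^Tc\le\delta\}.$$
This set is nonempty, compact and convex, and $|c|\ge1$ on it.

After shrinking $O$, inequality (2) holds for some $\mu>0$. Otherwise there are $c_k\in\Gamma$, $\tau_k>0$ and points $z_k,\ z_k+\tau_kPc_k\to z_0$ with
$$c_k^T[a(z_k+\tau_kPc_k)-a(z_k)]<\tau_k/k .$$
Since $\pi^{-1}$ is Lipschitz, a subsequence gives the situation of Step 2 with $c\in\Gamma$ and $c^Tb\le0$, contrary to (8).

On the rest of the compact base $\{c\in C:\beta^Tc=1\}$ we have $\alpha_0^Tc>\delta$, so $\alpha^Tc>0$ there for all $\alpha$ near $\alpha_0$. Put $\phi=\min_{c\in\Gamma}c^Ta$. Near $z_0$, the set $\mathcal T$ therefore corresponds to $\{\phi\ge0\}$, and the condition $\alpha\in\mathrm{Fr}(C^+)$ corresponds to $\{\phi=0\}$. Theorem 3 provides the required product neighbourhood. ∎

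## 5 Global Structure and Second Order Characterization

The set $X$ is called *strongly convex* if there is $\sigma>0$ such that $\nu^T(y-x)\le-\sigma|\nu|\,|y-x|^2$ for all $x,y\in X$ and $\nu\in N_X(x)$. Ellipsoids are examples. The main result is the following.

**Theorem 8.** *Suppose that one of these conditions holds:*

*i) $f$ satisfies (S) on $X$;*

*ii) $f$ is pseudoconcave on $A$ and has no critical point in $X$, and $X$ is strongly convex.*

*Then $K(f,X)$ is an $(m-1)$-ball. Its boundary consists of the pairs with $\alpha\in\mathrm{Fr}(C^+)$.*

*Proof.* After a translation we may assume $0\in X$. With $s=\sin^2t$ and a constant $\varepsilon\ge0$, put
$$F(x,t)=J_f(sx)-(1-s)\,\varepsilon\,e\,x^T .$$
In the notation of Section 4,
$$D_x\nu(x,\alpha,t)=sH_\alpha(sx)-(1-s)\varepsilon I .$$
We check the hypotheses of Theorem 7 at an arbitrary point $(x,\alpha,t)\in\mathcal T$. Let $d\ne0$ satisfy $F(x,t)d\in C$ and $\alpha^TF(x,t)d=0$.

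In case i), choose $\varepsilon>0$ so that $\varepsilon|x|\le\eta$ on $X$, and take $\lambda=0$. Applying (5) at the point $sx\in X$, with $M=F(x,t)$, gives
$$d^TQd\le-\big(s\eta+(1-s)\varepsilon\big)|d|^2<0 .$$

In case ii), choose $\varepsilon=0$. Then $p=J_f(sx)^T\alpha\ne0$, and hypothesis i) of Theorem 7 holds with $\lambda=\sigma|p|/2$. Theorem 4 ii) gives $d^TQd\le-\lambda|d|^2<0$.

The set $\mathcal T$ is closed in $X\times\Lambda\times\mathbb R$, so the map $t:\mathcal T\to\mathbb R$ is proper. By Theorems 7 and 1, all its fibres are homeomorphic. The fibre over $t=\pi/2$ is $K(f,X)$.

The fibre over $t=0$ is defined by
$$J_f(0)^T\alpha-\varepsilon x\in N_X(x).$$
For each $\alpha\in\Lambda$ this has exactly one solution $x$. In case i) it is the point of $X$ nearest to $J_f(0)^T\alpha/\varepsilon$. In case ii) it is the maximizer of a nonzero linear function on a strongly convex set. So this compact fibre projects bijectively, hence homeomorphically, onto the $(m-1)$-ball $\Lambda$.

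The description of the boundary is contained in Theorem 7. ∎

Together with Theorem 6, this gives the statement of the title.

**Corollary 1.** *If $f$ is stably pseudoconcave on a convex body $X$, then $K(f,Y)$ is an $(m-1)$-ball for every nonempty compact convex set $Y\subseteq X$.*

Condition (S) is the exact condition for this conclusion to be robust.

**Theorem 9.** *For a convex body $X$ the following are equivalent:*

*i) $f$ satisfies (S) on $X$;*

*ii) for every $g$ sufficiently close to $f$, the set $K(g,Y)$ is an $(m-1)$-ball for all nonempty compact convex sets $Y\subseteq X$;*

*iii) for every $g$ sufficiently close to $f$, the set $K(g,Y)$ is connected for all closed segments $Y\subseteq X$.*

*Proof.* i) ⇒ ii) By (5), condition (S) holds for $g$ on $X$, hence on $Y$. Apply Theorem 8.

ii) ⇒ iii) A ball is connected.

iii) ⇒ i) Suppose that (S) fails, and take $g,y,d,\tau$ from Theorem 5. Choose $\tau'>0$ so small that $y+\tau'd\in X$ and $J_g(y+\tau'd)d\in\mathrm{Int}(C)$. Both endpoints of the segment $Y=[y-\tau d,\,y+\tau'd]$ are Kuhn-Tucker points of $g$ over $Y$, while $y$ is not. Hence the projection of $K(g,Y)$ to $Y$ is disconnected, and so is $K(g,Y)$. ∎

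Stability cannot simply be omitted from Corollary 1.

**Example 1.** Let $C=\mathbb R^2_+$, $X=[-1,1]$ and $f(x)=(x^3,-x^3)$. Distinct points have incomparable values, so $f$ is $(C,\mathrm{Int}(C))$-pseudoconcave. The set $K(f,X)$ contains both $\{0\}\times\Lambda$ and $X\times\{\bar\alpha\}$, where $\bar\alpha\in\Lambda$ has equal coordinates. These two segments cross, so $K(f,X)$ is not an arc.

## 6 Pseudoconcavity and the Efficient Set

A point $x\in X$ is *$C^*$-efficient* if no other point $y\in X$ satisfies $f(y)\in f(x)+C^*$. Let $E(f,X)$ be the set of $\mathrm{Int}(C)$-efficient points.

If $x\in E(f,X)$, the convex set $J_f(x)(X-x)$ misses $\mathrm{Int}(C)$, so by separation $x$ is a Kuhn-Tucker point. Conversely, Definition 2 shows that the Kuhn-Tucker points of a $(C^*,\mathrm{Int}(C))$-pseudoconcave function are $C^*$-efficient. For a pseudoconcave function, $E(f,X)$ is therefore the projection of $K(f,X)$.

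If $f$ is stably pseudoconcave on a convex body, Theorem 6 shows that all notions of $C^*$-efficiency coincide. In that case $f$ is injective on $E(f,X)$, and so the efficient frontier $f(E(f,X))$ is homeomorphic to $E(f,X)$.

**Theorem 10.** *Let $X$ be a convex body. Suppose that $f$ is stably pseudoconcave on $X$, or that condition ii) of Theorem 8 holds. Put $E=E(f,X)$.*

*i) The set $E$ is compact and contractible. The points having a multiplier in $\mathrm{Int}(C^+)$ are dense in it.*

*ii) If each point of $E$ has only one multiplier, then $E$ is an $(m-1)$-ball. This is the case if $E\subset\mathrm{Int}(X)$ and $J_f$ has rank $m-1$ on $E$. It is also the case if $X$ has a $\mathcal C^1$ boundary and $J_f$ has rank $m$ on $E$.*

*iii) If $f$ is stably pseudoconcave, $X$ has a $\mathcal C^2$ boundary and $n\ge2m-2$, then the efficient set of $x\mapsto f(x)+Bx$ is an $(m-1)$-ball for almost every sufficiently small matrix $B$.*

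*Proof.* i) The projection $K(f,X)\to E$ is a continuous surjection whose fibres are compact convex sets, so it is a cell-like map. The image of a ball under a cell-like map onto a finite dimensional metric space is contractible [12]. The density statement holds because the interior of a ball is dense in it.

ii) If multipliers are unique, the projection is a continuous bijection between compact sets. Under the first rank condition, the multipliers of $x$ lie in the line $\ker J_f(x)^T$. Under the second, they lie in the preimage of a ray under the injective map $J_f(x)^T$. In both cases the normalization $\alpha^Te=1$ leaves only one.

iii) We may assume $m\ge2$, and we adapt the dimension count of [8]. Let $Y$ be either $\mathrm{Int}(X)$ or $\mathrm{Fr}(X)$, a manifold of dimension $r\ge2m-3$. Two distinct multipliers at $x\in Y$ are linearly independent, and they annihilate the image of the tangent space $T_xY$ under $J_f(x)+B$. This image then has dimension at most $m-2$.

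The $m\times r$ matrices of rank at most $m-2$ form finitely many manifolds of codimension at least $2(r-m+2)>r$. Hence the pairs $(x,M)$, with $x\in Y$ and $M$ an $m\times n$ matrix of rank at most $m-2$ on $T_xY$, form finitely many $\mathcal C^1$ manifolds of dimension less than $mn$. Their image under $(x,M)\mapsto M-J_f(x)$ has measure zero. For small $B$ outside the two resulting null sets, ii) applies. ∎

The density statement in i) is an analogue of the theorem of Arrow, Barankin and Blackwell [1].

For strongly concave components, each weight determines exactly one efficient point, and that point maximizes the weighted sum. Both facts can fail in the stable class, even for a quadratic function and the Pareto cone.

**Example 2.** Let $X$ be the unit ball of $\mathbb R^3$, $C=\mathbb R^3_+$ and $\varepsilon=1/40$. Put $q(x)=x_1^2+6x_1x_2+x_2^2$ and
$$f(x)=\big(x_1,\ x_2,\ x_3-q(x)\big)-\varepsilon|x|^2(1,1,1).$$

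Let $x\in X$, $d\ne0$ and $J_f(x)d\in C$. Then $d_1,d_2\ge-2\varepsilon|d|$. If both are nonnegative, $q(d)\ge0$. If, say, $d_1<0$, then
$$q(d)=(d_2+3d_1)^2-8d_1^2\ge-32\varepsilon^2|d|^2>-\varepsilon|d|^2 .$$
So all three components are strictly concave along $d$, and (S) holds.

Since $f$ is quadratic, $f(y)-f(x)=J_f(\frac{x+y}2)(y-x)$. If this vector lies in $C$ and $x\ne y$, all components are therefore strictly concave along $y-x$, which gives $J_f(x)(y-x)\in\mathrm{Int}(C)$. By Theorem 6, $f$ is stably pseudoconcave. Moreover, on $X$,
$$\det J_f(x)=1-2\varepsilon\,[\,x_1+x_2+x_3+8x_3(x_1+x_2)\,]>0 .$$
By Theorem 10 the efficient set is a disc.

On the unit sphere, however,
$$f_3(x)+\varepsilon=2+x_3-2x_3^2-3(x_1+x_2)^2 .$$
Thus $f_3$ has exactly two maximizers on $X$, the points of the sphere with $x_3=1/4$ and $x_1=-x_2$. In particular it is not quasiconcave. The point $(0,0,1)$ is a third efficient point with the same multiplier, and it is not a local maximizer of $f_3$. Since its multiplier is unique, it is not a local maximizer of any weighted sum $\alpha^Tf$ with $\alpha\in\Lambda$.

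## 7 Further Results

One may ask whether the ball property already follows from the efficiency of all Kuhn-Tucker points, together with nondegeneracy at those points. It does not. The behaviour of $f$ away from the efficient set matters.

**Theorem 11.** *Let $X$ be the unit ball of $\mathbb R^7$ and let $C=\{(u,s)\in\mathbb R^4\times\mathbb R:s\ge|u|\}$. There is a smooth function $f$ with values in $\mathbb R^5$ such that:*

*i) every Kuhn-Tucker point is interior to $X$ and $C$-efficient;*

*ii) at every pair $(x,\alpha)\in K(f,X)$, the matrix $J_f(x)$ has rank 4 and the implication in (S) holds;*

*iii) $K(f,X)$ and $E(f,X)$ are homeomorphic to a compact contractible 4-manifold which is not a ball.*

*Proof.* Mazur [14] constructed a compact contractible smooth 4-manifold $\Omega$ whose boundary is not simply connected and whose double is the 4-sphere. We may thus assume $\Omega\subset\mathbb R^4$. Let $\rho$ be the signed distance to $\mathrm{Fr}(\Omega)$, negative inside. It is smooth on $\{|\rho|<2\varepsilon\}$ for some $\varepsilon>0$.

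Choose a smooth function $G$ which vanishes on $(-\infty,-\varepsilon]$ and satisfies $G''>0$ on $(-\varepsilon,\infty)$ and $G'(0)=1$. For $(u,z)\in\mathbb R^4\times\mathbb R^3$ put
$$h(u,z)=-G(\rho(u))-|z|^2,\qquad g(u,z)=(u,h(u,z)),\qquad D=\{h\ge-G(\varepsilon)\}.$$

The set $D$ is a compact smooth 7-manifold which deformation retracts onto $\Omega$, so it is contractible. Removing from its boundary the submanifold $\{z=0\}$, of codimension 3, leaves $\{\rho<\varepsilon\}\times S^2$. Hence the boundary of $D$ is simply connected. A compact contractible smooth manifold of dimension at least 6 with simply connected boundary is diffeomorphic to a ball [15, §9]. Let $f$ be the composition of a diffeomorphism $X\to D$ with $g$.

Take $e=(0,1)$, so that $\Lambda=\{(a,1):|a|\le1\}$. The critical points of $g$ are given by $z=0$ and $G'(\rho(u))\le1$. They form the set $\Omega\times\{0\}\subset\mathrm{Int}(D)$, on which $J_g$ has rank 4. At any other point there is $d$ with $J_gd\in\mathrm{Int}(C)$. Such a direction increases $h$, so it points into $D$. The Kuhn-Tucker points of $f$ therefore correspond to $\Omega\times\{0\}$, and each has one multiplier.

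If $u\in\Omega$ and $g(u',z')\in g(u,0)+C$, then
$$G(\rho(u))-G(\rho(u'))\ge|u'-u|+|z'|^2 .$$
The function $\rho$ is 1-Lipschitz, $G$ is nondecreasing, and $G'<1$ on $(-\infty,0)$. Hence $u'=u$ and $z'=0$. This proves i) and iii).

Finally, let $d=(\dot u,\dot z)\ne0$ satisfy $J_gd\in C$ at a point of $\Omega\times\{0\}$. Then either $\dot u=0$, or $\rho(u)=0$ and $\dot u$ is normal to $\mathrm{Fr}(\Omega)$. In both cases the second derivative of $\alpha^Tg$ along $d$ equals
$$-G''(0)|\dot u|^2-2|\dot z|^2<0 .$$
At a Kuhn-Tucker pair the gradient of $\alpha^Tg$ vanishes, so this inequality is preserved by the change of variables. This proves ii). ∎

By Theorem 10 ii), no $\mathcal C^2$ diffeomorphism of $X$ onto a convex body can turn this function into a stably pseudoconcave one. Stable pseudoconcavity thus restricts the topology of the efficient set more than its optimality properties do.

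The proof of Theorem 8 i) never uses the symmetry of $H_\alpha$. It therefore also applies to vector variational inequalities: $J_f$ may be replaced by any matrix field $F$ of class $\mathcal C^1$ which satisfies (S) with $D_x(F(x)^T\alpha)$ in place of $H_\alpha(x)$.
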